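# Sharp Limits of First-Order Sensitivity for Linearly Constrained Convex Programs and Co-Coercive Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang and Sun developed a first-order sensitivity theory for linearly constrained variational inequalities with a strongly monotone composite map. This paper examines how much of that theory survives without the composite structure, when the unperturbed solution set is nonempty and compact. For a convex polynomial objective of degree $d\ge4$, the optimal gradient is pointwise Hölder in the linear term with exponent $(d+2)/(2d-2)$, and locally Hölder with exponent $d/(2d-2)$. Examples show that both exponents are optimal for every even $d\ge 4$. Directional derivatives exist for all convex quartics, where they are given by a directional affine variational inequality (AVI) with a cubic correction. They can fail to exist in every even degree from six on. For a twice continuously differentiable co-coercive map, the derivative exists whenever the directional AVI is solvable at some solution. A Lipschitz continuous Jacobian does not suffice for this.

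## 1 Introduction

The sensitivity analysis of nonlinear programs and variational inequalities (VIs) rests largely on second-order hypotheses. Robinson's strong regularity [10] yields an isolated solution that is Lipschitz in the data. Quadratic growth, which permits non-isolated solutions, underlies much of the perturbation theory in [1]; see [4, Chapter 5] for VIs. When solutions are not unique, one may instead study a quantity on which they all agree. The basic example, due to Mangasarian [8], is the gradient of a convex objective function.

Pang and Sun [9] take this route for the VI defined by the map $q+F(x)$ on the polyhedron $\{x:Ax\le b\}$. They assume that $F(x)=EG(E^Tx)$, with $G$ strongly monotone, Lipschitz and continuously differentiable. Under a recession condition that makes the solution set compact, their results show that the common value $w(q,b)$ of $q+F$ on that set is locally Lipschitz, and they obtain directional derivatives from a "directional AVI".

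The composite form is itself a second-order hypothesis, since it forces the linearized problem to have the same solutions as the original one. The later work known to us retains a hypothesis of this kind. The error bounds in [3, 17] relax polyhedrality but keep the composite form, and the differentiability theory in [2] starts from a Lipschitz estimate for the solutions. None of this covers a convex quartic with a degenerate minimizer, which can move like the cube root of the perturbation.

We show that $w$ behaves better than the solutions do, and for convex polynomials we determine by exactly how much. Let $F$ be the gradient of a convex polynomial of degree $d$, and let the unperturbed solution set be nonempty and compact. The best general statements are as follows, with derivatives taken along directions that keep the constraints feasible.

| Degree | Local Hölder exponent in $q$ | Pointwise Hölder exponent in $q$ | Directional derivatives in $(q,b)$ |
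|---|---|---|---|
| $d=2$ (see [9]) | $1$ | $1$ | exist |
| $d=4$ | $2/3$ | $1$ | exist |
| even $d\ge6$ | $d/(2d-2)$ | $(d+2)/(2d-2)$ | need not exist |

The positive statements hold in every dimension (Theorems 7 and 8). The matching examples have at most three variables, one constraint with a positive multiplier, and a unique solution (Theorem 9). The pointwise bound holds more generally for convex $C^4$ functions with growth of order $d$ (Theorem 5). In particular, fourth-order growth is enough for a pointwise Lipschitz estimate.

Without symmetry, differentiability fails already for a cubic co-coercive map. Nevertheless, for every co-coercive $C^2$ map with a nonempty compact solution set, solvability of the directional AVI at one solution implies that the derivative exists (Theorem 11). This covers all feasible perturbations of $b$ alone. The theorem is false if $C^2$ is weakened to a Lipschitz Jacobian (Example 12).

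Several ingredients are known. Passing from a growth condition to Hölder stability of solutions is classical [1, Section 4.4], and growth estimates for convex polynomials are studied in [14, 15]. Combined with co-coercivity, that approach leads to the exponent $d/(2d-2)$. Our improvement comes from applying Glaeser's inequality [5] to the Hessian. Perturbing $b$ in a convex program is related to taking the shadow of a convex body. Kiselman [7] showed that a smooth convex body in $\mathbb R^3$ has shadows with twice differentiable boundaries, and Sedykh [13] showed that this fails in higher dimensions. To our knowledge, the sharp exponents, the quartic formula, and the nonsymmetric theorem are new.

## 2 Co-Coercive VIs

Let $\Omega\subseteq\mathbb R^n$ be open and convex, and let $F:\Omega\to\mathbb R^n$ be continuously differentiable. We call $F$ *co-coercive* if for every compact $B\subset\Omega$ there is $\kappa>0$ with

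$$(x-y)^T(F(x)-F(y))\ \ge\ \kappa\,\|F(x)-F(y)\|^2,\qquad \forall\,x,y\in B. \tag{1}$$

Equivalently, for every compact $B\subset\Omega$ there is $\kappa>0$ with

$$u^TJF(x)u\ \ge\ \kappa\,\|JF(x)u\|^2,\qquad \forall\,x\in B,\ u\in\mathbb R^n. \tag{2}$$

One direction follows by differentiation, and the other by integration along segments and Jensen's inequality. The composite maps of [9] are co-coercive, as are the gradients of convex $C^2$ functions. By (2), $JF(x)$ and its transpose have the same kernel, namely $\{u:u^TJF(x)u=0\}$.

Fix an $m\times n$ matrix $A$ with rows $A_i$, and put $K(b)\triangleq\{x:Ax\le b\}$. Let $\mathrm{SOL}(q,b)$ be the set of $x\in K(b)\cap\Omega$ such that

$$(y-x)^T(q+F(x))\ge0,\qquad\forall\,y\in K(b).$$

This set is convex by monotonicity. Adding the inequalities of two solutions and using (1) shows that $q+F$ is constant on it. We denote the constant by $w(q,b)$.

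*Throughout the paper, $F$ is co-coercive and $(q,b)$ is a fixed pair for which $S\triangleq\mathrm{SOL}(q,b)$ is nonempty and compact.* We write $\bar w\triangleq w(q,b)$, and note that $\bar w^Tx$ is constant on $S$. The letters $c$ and $C$ denote positive constants that may change from line to line. We often use Hoffman's bound [6]: the distance from a point to a nonempty polyhedron is at most its constraint violation times a constant that depends only on the coefficient matrix.

**Lemma 1.** Let $\delta>0$ be such that $B\triangleq\{x:\operatorname{dist}(x,S)\le\delta\}\subset\Omega$. For all sufficiently small $\epsilon>0$, the following statements hold on the compact convex set

$$U\triangleq\{(\hat q,\hat b):\ \|\hat q-q\|\le\epsilon,\ \|\hat b-b\|\le\epsilon,\ K(\hat b)\ne\emptyset\}.$$

(a) $\mathrm{SOL}(\hat q,\hat b)$ is nonempty and contained in $B$.

(b) $\|w(\hat q,b^1)-w(\hat q,b^2)\|\le C\|b^1-b^2\|$.

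**Proof.** Fix $\bar x\in S$. By Hoffman's bound, $\operatorname{dist}(\bar x,K(\hat b))\le C\|\hat b-b\|$. Thus for small $\epsilon$ the compact convex set $K(\hat b)\cap B$ is nonempty, and the VI truncated to this set has a solution.

We claim that for small $\epsilon$ every solution of the truncated VI is interior to $B$. Otherwise, passing to a limit gives $x\in K(b)$ with $\operatorname{dist}(x,S)=\delta$ and $(\bar x-x)^T(q+F(x))\ge0$. Adding $(x-\bar x)^T\bar w\ge0$ and using (1), we get $q+F(x)=\bar w$, and then $\bar w^Tx=\bar w^T\bar x$. Hence $x\in S$, a contradiction.

Interior solutions of the truncated VI solve the full VI. If the full VI also had a solution outside $B$, convexity would give one on the boundary of $B$, contrary to the claim. This proves (a).

For each index set $I$ such that $A_I$ has linearly independent rows, including $I=\emptyset$, let $P_I$ consist of the pairs $(\hat q,\hat b)\in U$ for which some $x\in K(\hat b)\cap B$ satisfies

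$$A_Ix=\hat b_I,\qquad -(\hat q+F(x))\in\operatorname{cone}\{A_i^T:i\in I\}. \tag{3}$$

These sets are closed, and they cover $U$ by Carathéodory's theorem. Consequently:

$(*)$ Every segment in $U$ can be cut into at most $2^m$ subsegments, each having both endpoints in one set $P_I$.

Indeed, given a point of the segment other than the last, some $P_I$ contains later points converging to it, and so contains the point itself. Move to the last point of the segment in this $P_I$ and repeat. No set is used twice.

Now let $(\hat q,b^1),(\hat q,b^2)\in P_I$, with $x^1,x^2$ as in (3). Then $F(x^1)-F(x^2)=A_I^T\mu$, where $\|\mu\|\le C\|F(x^1)-F(x^2)\|$. By (1),

$$\kappa\|F(x^1)-F(x^2)\|^2\le\mu^T(b^1-b^2)_I .$$

Together with $(*)$, this proves (b). □

We call a direction $(q',b')$ *admissible* if $K(b+\tau b')\neq\emptyset$ for small $\tau>0$. The object of study is the limit

$$w'(q,b;q',b')\triangleq\lim_{\tau\downarrow0}\frac{w(q+\tau q',b+\tau b')-\bar w}{\tau}. \tag{4}$$

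For $x\in S$, let $\mathcal A(x)\triangleq\{i:A_ix=b_i\}$ and

$$D(x)\triangleq\operatorname{argmin}\{\bar w^T\xi:\ A_i\xi\le b_i',\ i\in\mathcal A(x)\}.$$

This linear program is feasible for an admissible direction. By complementary slackness, its dual feasible set is the dual optimal set of $\min\{\bar w^Ty:y\in K(b)\}$. Hence $D(x)$ is nonempty, and the optimal value $\theta$ does not depend on $x\in S$. The recession cone of $D(x)$ is

$$\mathcal C(x)\triangleq\{u:\ \bar w^Tu=0,\ A_iu\le0,\ i\in\mathcal A(x)\}.$$

Following [9], the *directional AVI*, denoted $\mathrm{AVI}'(q',b';x)$, asks for $\xi\in D(x)$ such that

$$(\eta-\xi)^T(q'+JF(x)\xi)\ge0,\qquad\forall\,\eta\in D(x).$$

The next lemma adapts Lemma 3 and Theorem 5 of [9].

**Lemma 2.** Let $(q',b')$ be admissible, let $x\in S$, and put $M\triangleq JF(x)$.

(a) $\mathrm{AVI}'(q',b';x)$ is solvable if and only if $(q')^Tu\ge0$ for all $u\in\mathcal C(x)\cap\ker M$.

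(b) Let $\xi$ be a solution, $p\triangleq q'+M\xi$, and $I\triangleq\{i\in\mathcal A(x):A_i\xi=b_i'\}$. There is $\tau_0>0$ such that for all $\tau\in[0,\tau_0]$, the vector $-(\bar w+\tau p)$ lies in $\Gamma\triangleq\operatorname{cone}\{A_i^T:i\in I\}$, and $x+\tau\xi$ minimizes $(\bar w+\tau p)^Ty$ over $y\in K(b+\tau b')$.

**Proof.** For necessity in (a), take $\eta=\xi+u$. For sufficiency, write $M=EGE^T$, where the columns of $E$ are an orthonormal basis of $(\ker M)^\perp$ and $G$ is positive definite, though not necessarily symmetric. Under the stated condition,

$$\psi(s)\triangleq\min\{(q')^T\xi:\ \xi\in D(x),\ E^T\xi=s\} \tag{5}$$

is a proper polyhedral convex function. The strongly monotone inclusion

$$0\in Gs+\partial\psi(s) \tag{6}$$

has a unique solution $s$, which depends continuously on $G$. If $\xi$ attains $\psi(s)$, then for every $\eta\in D(x)$,

$$(q')^T\eta\ \ge\ \psi(E^T\eta)\ \ge\ (q')^T\xi-(EGE^T\xi)^T(\eta-\xi). \tag{7}$$

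Thus $\xi$ solves the directional AVI.

For (b), optimality of $\xi$ in the linear program gives $-\bar w\in\Gamma$. The set $D(x)$ is described by the constraints of that program together with $\bar w^T\xi\le\theta$. Therefore $-p=g+\nu\bar w$ for some $g\in\Gamma$ and $\nu\ge0$, and

$$-(\bar w+\tau p)=(1-\tau\nu)(-\bar w)+\tau g\in\Gamma$$

for small $\tau$. For such $\tau$, the point $x+\tau\xi$ belongs to $K(b+\tau b')$, and the constraints in $I$ are active there. □

For a composite map, the kernel of the Jacobian is constant by construction. For a $C^2$ map, constancy along $S$ turns out to be automatic. We write $F''(x)[u,e]$ for the second derivative.

**Lemma 3.** Let $F$ be $C^2$. Then $N\triangleq\ker JF(x)$ is the same for all $x\in S$ and contains $S-S$. Moreover,

$$(y-x)^TF''(x)[u,e]=0,\qquad\forall\,x,y\in S,\ u\in N,\ e\in\mathbb R^n. \tag{8}$$

**Proof.** Let $x,y\in S$ and $v\triangleq y-x$. Since $F$ is constant on the segment $[x,y]$, the vector $v$ lies in the kernels of $JF(x)$, $JF(y)$ and their transposes.

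For $u\in\ker JF(x)$, the nonnegative function $z\mapsto u^TJF(z)u$ vanishes at $x$. Hence $u^TF''(x)[u,e]=0$ for all $e$. Polarizing within the kernel gives

$$v^TF''(x)[u,e]=-u^TF''(x)[v,e]. \tag{9}$$

In particular, $v^TF''(x)[u,u]=-u^TF''(x)[u,v]=0$. For any fixed $a\in\mathbb R$, monotonicity and Taylor's formula now give, as $t\to0$,

$$\begin{aligned}0&\le\big(v+t(1-a)u\big)^T\big(F(y+tu)-F(x+atu)\big)\\&=t^2\Big[(1-a)\,u^TJF(y)u+\tfrac12v^TF''(y)[u,u]\Big]+o(t^2).\end{aligned}$$

Since $a$ is arbitrary, $u^TJF(y)u=0$, so $u\in\ker JF(y)$. Exchanging $x$ and $y$ proves that the kernels agree.

Finally, for $u\in N$ we have $u^TJF(z)e=0$ at every $z\in[x,y]$. Differentiating along $v$ and using (9) gives (8). □

From now on, the columns of $E$ form an orthonormal basis of $N^\perp$.

## 3 Convex Programs

In this section $\Omega=\mathbb R^n$ and $F=\nabla f$, with $f$ convex and $C^4$. Thus $S$ is the solution set of

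$$\text{minimize}\quad q^Tx+f(x)\quad\text{subject to}\quad Ax\le b, \tag{10}$$

and $w$ is the optimal gradient. The usual bound on the error made in linearizing $F$ is $O(\|h\|^2)$. The following bound is much smaller along directions in which $f$ is flat.

**Lemma 4.** For every compact convex set $B$ there is $C$ such that, whenever $x,x+h\in B$,

$$\|F(x+h)-F(x)-JF(x)h\|^2\le C\,\|h\|^2\;h^T\big(F(x+h)-F(x)\big).$$

**Proof.** For a unit vector $e$, let $\varphi(z)\triangleq e^T\nabla^2f(z)e\ge0$. Let $C_1>0$ bound $\|\nabla\varphi\|$ and $\|\nabla^2\varphi\|$ within distance one of $B$, for all such $e$. For $z\in B$,

$$0\le\varphi\big(z-\nabla\varphi(z)/C_1\big)\le\varphi(z)-\|\nabla\varphi(z)\|^2/(2C_1),$$

which is Glaeser's inequality [5]. Since third derivatives are symmetric, $\nabla\varphi(z)=F''(z)[e,e]$. Hence

$$\|F''(z)[h,h]\|^2\le2C_1\|h\|^2\,h^T\nabla^2f(z)h. \tag{11}$$

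The linearization error equals $\int_0^1(1-t)F''(x+th)[h,h]\,dt$. The result follows from the Cauchy–Schwarz inequality and (11). □

We say that (10) has *growth of order* $\gamma\ge2$ if its objective exceeds the optimal value by at least $c\operatorname{dist}(x,S)^\gamma$ at all feasible $x$ near $S$.

**Theorem 5.** Let $f$ be convex and $C^4$, and let (10) have growth of order $\gamma$. Put $\alpha\triangleq\min\{1,(\gamma+2)/(2\gamma-2)\}$. For all $(\hat q,\hat b)$ near $(q,b)$ with $K(\hat b)\ne\emptyset$,

$$\|w(\hat q,\hat b)-w(q,b)\|\le C\big(\|\hat q-q\|^\alpha+\|\hat b-b\|\big).$$

**Proof.** By Lemma 1(b), we may take $\hat b=b$. Put $\Delta\triangleq\hat q-q$ and let $x\in\mathrm{SOL}(\hat q,b)$, which is close to $S$ by Lemma 1(a). Let $\bar x$ be the point of $S$ nearest to $x$, and put $h\triangleq x-\bar x$ and $M\triangleq JF(\bar x)$. Growth, convexity, and the VI at $x$ give

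$$c\|h\|^\gamma\le h^T(q+F(x))=\bar w^Th+h^T(F(x)-F(\bar x))\le\|\Delta\|\,\|h\|.$$

Thus $\|h\|\le C\|\Delta\|^{1/(\gamma-1)}$. Since $\bar w^Th\ge0$, Lemma 4 shows that $r\triangleq F(x)-F(\bar x)-Mh$ satisfies

$$\|r\|^2\le C\|h\|^3\|\Delta\|\le C\|\Delta\|^{(\gamma+2)/(\gamma-1)}. \tag{12}$$

We have $w(\hat q,b)=\bar w+Mh+\Delta+r$, so it remains to bound $Mh$.

By Lemma 3 and the compactness of $S$, we have $h^TMh\ge c\|E^Th\|^2$ and $\|Mh\|\le C\|E^Th\|$, uniformly in $\bar x$. Hoffman's bound provides $y\in K(b)$ with

$$E^Ty=E^T\bar x,\qquad \bar w^Ty=\bar w^T\bar x,\qquad\|x-y\|\le C(\|E^Th\|+\bar w^Th).$$

Testing the VI at $x$ with this $y$ yields

$$\bar w^Th+c\|E^Th\|^2\le(\Delta+r)^T(y-x)\le C\|\Delta+r\|\,(\|E^Th\|+\bar w^Th).$$

For small $\Delta$, the factor $C\|\Delta+r\|$ is at most one. Hence $\|E^Th\|\le C\|\Delta+r\|$, and (12) completes the proof. □

Now let $f$ be a convex polynomial of degree at most $d$, where $d\ge2$. Put

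$$L\triangleq\{u:\nabla^2f(z)u=0\ \text{for all }z\},\qquad\beta(x,h)\triangleq f(x+h)-f(x)-F(x)^Th,$$

and let $\Pi$ be the orthogonal projector onto $L^\perp$. The map $F$ is invariant under translations by $L$, differences of its values lie in $L^\perp$, and $\beta(x,h)=\beta(x,\Pi h)$. Estimates of the following kind are known [14, 15]. We include a proof of the form needed here.

**Lemma 6.** For every compact set $B$ there is $c>0$ such that $\beta(x,h)\ge c\|\Pi h\|^d$ whenever $x,x+h\in B$.

**Proof.** If $\beta(x,e)=0$, the polynomial $t\mapsto\beta(x,te)$ vanishes on $[0,1]$ and hence identically. A finite convex function that is affine on a line is affine on every parallel line [12, Section 8]. Thus $e\in L$.

Fix $R>\operatorname{diam}B$. By compactness, $\beta(x,Re)\ge c_0>0$ for all $x\in B$ and unit vectors $e\in L^\perp$. For $0<\rho\le R$, the polynomial $t\mapsto\beta(x,t\rho e)$ lies between $0$ and $\beta(x,\rho e)$ on $[0,1]$. Its coefficients are therefore at most $C\beta(x,\rho e)$ in absolute value, with $C$ depending only on $d$. Evaluating at $t=R/\rho$ gives

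$$c_0\le(d+1)\,C\,(R/\rho)^d\,\beta(x,\rho e).\qquad\square$$

It follows that $\Pi\,\mathrm{SOL}(\hat q,\hat b)$ is a single point whenever solutions exist. Also, for $\bar x\in S$,

$$S=\{y\in K(b):\ \Pi y=\Pi\bar x,\ \bar w^Ty=\bar w^T\bar x\}. \tag{13}$$

**Theorem 7.** Let $f$ be a convex polynomial of degree at most $d$, where $d\ge4$. On a sufficiently small set $U$ as in Lemma 1, the following estimates hold.

(a) $\|w(\hat q,\hat b)-w(q,b)\|\le C\big(\|\hat q-q\|^{(d+2)/(2d-2)}+\|\hat b-b\|\big)$.

(b) $\|w(q^1,b^1)-w(q^2,b^2)\|\le C\big(\|q^1-q^2\|^{d/(2d-2)}+\|b^1-b^2\|\big)$.

(c) $\|\Pi\,\mathrm{SOL}(q^1,\hat b)-\Pi\,\mathrm{SOL}(q^2,\hat b)\|\le C\|q^1-q^2\|^{1/(d-1)}$.

**Proof.** At a feasible point $\bar x+h$, the objective exceeds the optimal value by $\bar w^Th+\beta(\bar x,h)$. By (13) and Hoffman's bound,

$$\operatorname{dist}(\bar x+h,S)\le C(\|\Pi h\|+\bar w^Th).$$

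Lemma 6 therefore gives growth of order $d$, and (a) follows from Theorem 5.

For (b) and (c), Lemma 1(b) and $(*)$ reduce the proof to two pairs $(q^1,\hat b),(q^2,\hat b)$ in one set $P_I$. Let $x^1,x^2$ be as in (3), and put $\Delta\triangleq q^1-q^2$, $g\triangleq F(x^1)-F(x^2)$ and $V\triangleq\ker A_I$. Then

$$x^1-x^2\in V,\qquad \Delta+g\in V^\perp,\qquad g\in L^\perp.$$

Let $h$ be the component of $x^1-x^2$ orthogonal to $V\cap L$. Then $\Pi h=\Pi(x^1-x^2)$. Since $\Pi$ is injective on $V\cap(V\cap L)^\perp$, we also have $\|h\|\le C\|\Pi h\|$. Thus

$$(x^1-x^2)^Tg=h^Tg=-h^T\Delta\le C\|\Pi h\|\,\|\Delta\|.$$

The left side is at least $c\|\Pi h\|^d$ by Lemma 6, which gives (c). It is also at least $\kappa\|g\|^2$, which then gives (b). □

### 3.1 Convex quartics

For $d=4$, Theorem 7(a) shows that the quotients in (4) are bounded. The directional AVI, however, may be unsolvable at every point of $S$. We show that a correction of $q'$ restores solvability and gives the derivative.

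Let $f_4$ be the homogeneous part of $f$ of degree four, and put

$$S'\triangleq\operatorname{argmin}\{(q')^Tx:x\in S\}.$$

For $\bar x\in S'$, consider the program

$$\text{minimize}\quad(q')^Tu+f_4(u)\quad\text{subject to}\quad u\in\mathcal C(\bar x)\cap N. \tag{14}$$

We use one fact from the affine theory, a consequence of [11] recorded in [9, Section 2]. If $M$ is symmetric positive semidefinite, the common value of $a+Mx$ on the solutions of the AVI with this map on $K(\hat b)$ is a Lipschitz function of $(a,\hat b)$ on the set where solutions exist.

**Theorem 8.** Let $f$ be a convex polynomial of degree at most four, let $(q',b')$ be admissible, and let $\bar x\in S'$. The following statements hold.

(a) The program (14) has an optimal solution.

(b) If $\bar u$ is any such solution and $q''\triangleq q'+\nabla f_4(\bar u)$, then $\mathrm{AVI}'(q'',b';\bar x)$ is solvable.

(c) For any solution $\xi$ of that AVI, the limit (4) exists and equals $q''+\nabla^2f(\bar x)\xi$.

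**Proof.** Put $M\triangleq\nabla^2f(\bar x)$. Taylor's formula is exact:

$$F(\bar x+h)=F(\bar x)+Mh+\tfrac12F''(\bar x)[h,h]+\nabla f_4(h). \tag{15}$$

By (11), $F''(\bar x)[u,u]=0$ for $u\in N$. Hence $f_4(u)=\beta(\bar x,u)$ on $N$, so $f_4$ is positive on $N\setminus L$. Also, $f_4(h)=\lim_{t\to\infty}t^{-4}f(th)$ is invariant under translations by $L$, and $L\subseteq N$.

By (13), $\mathcal C(\bar x)\cap L$ is the tangent cone of $S$ at $\bar x$, and $(q')^Tu\ge0$ on this cone. Thus

$$s\mapsto\min\{(q')^Tu:\ u\in\mathcal C(\bar x)\cap N,\ \Pi u=s\}$$

is a proper polyhedral convex function with domain in $N\cap L^\perp$. Its sum with $f_4(s)$ is coercive, which proves (a).

Optimality in (14) gives $(q'')^Tu\ge0$ on $\mathcal C(\bar x)\cap N$ and $(q'')^T\bar u=0$. Lemma 2(a) now proves (b).

For (c), put $p\triangleq q''+M\xi$ and

$$z_\tau\triangleq\bar x+\tau^{1/3}\bar u+\tau\xi.$$

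For small $\tau$, the point $z_\tau$ belongs to $K(b+\tau b')$. It minimizes $(\bar w+\tau p)^Ty$ there, by Lemma 2(b) and the identity $(\bar w+\tau p)^T\bar u=0$. By (15),

$$q+\tau q'+F(z_\tau)=\bar w+\tau p+\rho_\tau,\qquad\rho_\tau=O(\tau^{4/3}).$$

Therefore $z_\tau\in\mathrm{SOL}(q+\tau q'-\rho_\tau,\,b+\tau b')$. Let $x_\tau\in\mathrm{SOL}(q+\tau q',b+\tau b')$ and $h_\tau\triangleq\Pi(x_\tau-\bar x)$. Theorem 7(c) gives

$$h_\tau=\tau^{1/3}\,\Pi\bar u+O(\tau^{4/9}). \tag{16}$$

Next consider the linearization error

$$r_\tau\triangleq F(x_\tau)-F(\bar x)-M(x_\tau-\bar x)=F(\bar x+h_\tau)-F(\bar x)-Mh_\tau.$$

Theorem 7(a) gives $F(x_\tau)-F(\bar x)=O(\tau)$. Lemma 4 and (16) then give $r_\tau=O(\tau)$. Hence $Mh_\tau=O(\tau)$, that is, $\operatorname{dist}(h_\tau,N)=O(\tau)$. Since $F''(\bar x)[u,u]$ vanishes for $u\in N$, it follows that $F''(\bar x)[h_\tau,h_\tau]=O(\tau^{4/3})$. From (15) and (16) we conclude that

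$$r_\tau=\tau\nabla f_4(\bar u)+o(\tau).$$

On the set $K(b+\tau b')$, the points $x_\tau$ and $\bar x+\tau\xi$ solve the AVIs with the respective maps

$$x\mapsto\bar w+\tau q'+r_\tau+M(x-\bar x)\qquad\text{and}\qquad x\mapsto\bar w+\tau q''+M(x-\bar x).$$

The values of these maps at the two solutions are $w(q+\tau q',b+\tau b')$ and $\bar w+\tau p$. Their constant terms differ by $o(\tau)$. By the affine Lipschitz property, the two values also differ by $o(\tau)$. □

## 4 Lower Bounds

We now show that neither exponent for $w$ in Theorem 7 can be increased, and that Theorem 8 does not extend to higher degrees. Let $e_i$ denote the coordinate vectors. In both examples the only constraint is $x_1\ge0$, the nominal vector is $q=e_1$, and $S=\{0\}$ with multiplier one.

**Theorem 9.** Let $d=2k\ge4$.

(a) There is a strictly convex polynomial of degree $d$ on $\mathbb R^2$ for which

$$w(q-\tau e_2,b)-w(q,b)=c\,\tau^{(d+2)/(2d-2)}\,e_1,\qquad\forall\,\tau\ge0,$$

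with $c>0$. In particular, the limit (4) does not exist in this direction when $d\ge6$.

(b) There are a strictly convex polynomial of degree $d$ on $\mathbb R^3$ and a constant $c>0$ such that every neighborhood of $q$ contains distinct $q^1,q^2$ with

$$\|w(q^1,b)-w(q^2,b)\|\ge c\,\|q^1-q^2\|^{d/(2d-2)}.$$

In particular, $w$ need not be locally Lipschitz for a convex quartic.

**Proof.** We use the inequality $u^T\nabla^2(\|x\|^{2k})u\ge2k\|x\|^{2k-2}\|u\|^2$.

(a) Let

$$f(x)\triangleq x_1^2+\|x\|^{2k}+\varepsilon g(x),\qquad g(x)\triangleq x_1^2x_2^2+x_1x_2^{k+1}.$$

With $a\triangleq x_1u_2$, $s\triangleq x_2u_1$ and $t\triangleq x_2^{k-1}u_2$, direct calculation gives

$$u^T\nabla^2g(x)u=2a^2+a\big(8s+k(k+1)t\big)+2s^2+2(k+1)st\ \ge\ -C(s^2+t^2),$$

where the inequality follows by minimizing over $a$. Since $x_2^2\le1+x_2^{2k-2}$,

$$s^2+t^2\le Q\triangleq u_1^2+\|x\|^{2k-2}\|u\|^2.$$

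The first two terms of $f$ contribute at least $2Q$ to $u^T\nabla^2f(x)u$. For small $\varepsilon>0$, the Hessian of $f$ is therefore positive definite away from the origin, and $f$ is strictly convex on $\mathbb R^2$.

We have $\nabla f(0,x_2)=(\varepsilon x_2^{k+1},\,2kx_2^{2k-1})$. The solution for $q-\tau e_2$ is thus $(0,x_2)$ with $x_2=(\tau/(2k))^{1/(2k-1)}$, and

$$w(q-\tau e_2,b)=\Big(1+\varepsilon\big(\tau/(2k)\big)^{(k+1)/(2k-1)}\Big)e_1.$$

Since $(k+1)/(2k-1)=(d+2)/(2d-2)$, this proves (a).

(b) Let

$$f(x)\triangleq x_1^2+x_3^2+\|x\|^{2k}+\varepsilon g(x),\qquad g(x)\triangleq x_1x_2x_3^{k-1}.$$

The entries of $\nabla^2g$ are bounded by $C\|x\|^{k-1}$, and its $(2,2)$ entry is zero. Hence

$$|u^T\nabla^2g(x)u|\le C\|x\|^{k-1}\|u\|\,(|u_1|+|u_3|)\le C\big(u_1^2+u_3^2+\|x\|^{2k-2}\|u\|^2\big).$$

As before, $f$ is strictly convex for small $\varepsilon>0$. For $s,t\ge0$, the point $(0,s,t)$ is the solution for the vector

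$$q(s,t)\triangleq\big(1,\ -2k(s^2+t^2)^{k-1}s,\ -2t-2k(s^2+t^2)^{k-1}t\big),$$

and $w(q(s,t),b)=(1+\varepsilon st^{k-1})e_1$. Take $q^1=q(t,t)$ and $q^2=q(0,t)$ with $t\downarrow0$. Their distance is a positive constant times $t^{2k-1}$, while the two values of $w$ differ by $\varepsilon t^ke_1$. This proves (b). □

For $d=4$, the example in (a) has derivative $(\varepsilon/4)e_1$, although the derivatives of $f$ at the solution up to order three do not depend on $\varepsilon$. A fourth-order term such as the correction in Theorem 8 is therefore unavoidable.

## 5 Nonsymmetric Extensions

We return to a general co-coercive map. The symmetry used in Lemma 4 is essential, as the following cubic map shows.

**Example 10.** Let $F(x)\triangleq(x_1+\frac12x_2^2,\ x_2^3)$. With $t\triangleq x_2u_2$,

$$u^TJF(x)u=u_1^2+u_1t+3t^2,\qquad JF(x)u=(u_1+t,\ 3x_2t).$$

Thus (2) holds on compact sets. With the constraint $x_1\ge0$ and $q=e_1$, the unique solution for $q-\tau e_2$ is $(0,\tau^{1/3})$. Hence $w(q-\tau e_2,b)=(1+\frac12\tau^{2/3})e_1$, which has no finite right derivative at $\tau=0$. □

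In this example, and in Theorem 9(a), the directional AVI has no solution. For $C^2$ maps this is the only possible obstruction. The Jacobian may vary along $S$, however, so the solution at which the derivative is computed must be chosen with care. The choice is made by a second VI, posed on the set $S'$ of Section 3.1.

**Theorem 11.** Let $F$ be co-coercive and $C^2$, and let $(q',b')$ be admissible. Suppose that $\mathrm{AVI}'(q',b';x)$ is solvable for some $x\in S$, as is always the case when $q'=0$. The following statements hold.

(a) There exist $\bar x\in S'$ and a solution $\xi$ of $\mathrm{AVI}'(q',b';\bar x)$ such that

$$(y-\bar x)^TF''(\bar x)[\xi,\xi]\ge0,\qquad\forall\,y\in S'. \tag{17}$$

(b) For every such pair, the limit (4) exists and equals $q'+JF(\bar x)\xi$.

**Proof.** The assertion about $q'=0$ follows from Lemma 2(a).

(a) Let $x^\circ$ be a relative interior point of $S'$. For $x\in S'$ we have $\mathcal A(x^\circ)\subseteq\mathcal A(x)$, and so $D(x)\subseteq D(x^\circ)$ because the optimal value $\theta$ is the same. The vector $x^\circ-x$ lies in $N$ and is orthogonal to $\bar w$ and $q'$. Moreover, $A_i(x^\circ-x)$ is zero for $i\in\mathcal A(x^\circ)$ and negative for $i\in\mathcal A(x)\setminus\mathcal A(x^\circ)$. Adding a large multiple of $x^\circ-x$ therefore moves any given point of $D(x^\circ)$ into $D(x)$, and any given point of $\mathcal C(x^\circ)$ into $\mathcal C(x)$.

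By hypothesis and Lemma 2(a), there is $x\in S$ such that $(q')^Tu\ge0$ on $\mathcal C(x)\cap N$. This cone contains $S-x$, so $x\in S'$. The shift just described shows that $(q')^Tu\ge0$ on $\mathcal C(x^\circ)\cap N$ as well.

Define $\psi$ by (5), using the fixed set $D(x^\circ)$. For $x\in S'$, let $s(x)$ solve (6) with $G=E^TJF(x)E$. By Lemma 3 this matrix is positive definite, so $s(x)$ is well defined and continuous. A VI with a continuous map on a nonempty compact convex set has a solution. Thus some $\bar x\in S'$ satisfies

$$(y-\bar x)^TF''(\bar x)[Es(\bar x),Es(\bar x)]\ge0,\qquad\forall\,y\in S'.$$

Take a point attaining $\psi(s(\bar x))$ and shift it along $x^\circ-\bar x$ to a point $\xi\in D(\bar x)$. This $\xi$ still attains $\psi(s(\bar x))$. By (7), it solves the AVI with the map $\eta\mapsto q'+JF(\bar x)\eta$ on $D(x^\circ)$, and hence on the subset $D(\bar x)$. Since $\xi-Es(\bar x)\in N$, (8) gives (17).

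(b) Put $p\triangleq q'+JF(\bar x)\xi$ and $z_\tau\triangleq\bar x+\tau\xi$. Then

$$q+\tau q'+F(z_\tau)=\bar w+\tau p+\rho_\tau,\qquad\rho_\tau=\tfrac12\tau^2F''(\bar x)[\xi,\xi]+o(\tau^2).$$

Let $x_\tau\in\mathrm{SOL}(q+\tau q',b+\tau b')$ and $v_\tau\triangleq x_\tau-z_\tau$. By Lemma 1, $x_\tau$ stays in a compact subset of $\Omega$ as $\tau\downarrow0$, and its cluster points lie in $S$. Testing the VI at $x_\tau$ with $z_\tau$ and using (1), we obtain

$$(\bar w+\tau p)^Tv_\tau+\kappa\|F(x_\tau)-F(z_\tau)\|^2\le-\rho_\tau^Tv_\tau. \tag{18}$$

Take $I$ and $\tau_0$ from Lemma 2(b). Since $A_iv_\tau\le0$ for $i\in I$, both $\bar w^Tv_\tau$ and $(\bar w+\tau_0p)^Tv_\tau$ are nonnegative. Furthermore,

$$(\bar w+\tau p)^Tv_\tau=(1-\tau/\tau_0)\,\bar w^Tv_\tau+(\tau/\tau_0)\,(\bar w+\tau_0p)^Tv_\tau.$$

The right side of (18) is $O(\tau^2)$, so $(\bar w+\tau_0p)^Tv_\tau=O(\tau)$. Every cluster point $y$ of $x_\tau$ therefore satisfies $(\bar w+\tau_0p)^T(y-\bar x)=0$. The vector $y-\bar x$ is orthogonal to $\bar w$ and to $JF(\bar x)\xi$. Hence $(q')^T(y-\bar x)=0$, that is, $y\in S'$.

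Dividing (18) by $\tau^2$ and using (17), we conclude that

$$\limsup_{\tau\downarrow0}\ \frac{\kappa\,\|F(x_\tau)-F(z_\tau)\|^2}{\tau^2}\ \le\ \max_{y\in S'}\ -\tfrac12(y-\bar x)^TF''(\bar x)[\xi,\xi]\ \le\ 0.$$

Thus $w(q+\tau q',b+\tau b')=\bar w+\tau p+o(\tau)$. □

For composite maps, one continuous derivative is enough [9]. The last example shows that without the composite structure even a Lipschitz Jacobian is not enough, and that this is so when only $b$ is perturbed.

**Example 12.** Let $\Omega\triangleq(-1,1)\times(-\frac18,\frac18)$ and $\sigma(t)\triangleq\frac1{10}\sin\log|t|$. Define

$$F(x)\triangleq\big(x_1(1+x_2^2),\ \ x_1^2(x_2-\sigma(x_1))\big),$$

with $F(x)=0$ when $x_1=0$. The function $t^2\sigma(t)$, extended by zero, has a Lipschitz derivative. Hence $JF$ is Lipschitz on $\Omega$. For $x_1\neq0$ and $s\triangleq x_1u_2$,

$$u^TJF(x)u=(1+x_2^2)u_1^2+\big(4x_2-2\sigma(x_1)-x_1\sigma'(x_1)\big)u_1s+s^2\ \ge\ \tfrac12(u_1^2+s^2),$$

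because the middle coefficient is at most $4/5$ in absolute value. Also, $\|JF(x)u\|\le C(|u_1|+|s|)$. Thus (2) holds for $x_1\ne0$, and by continuity on all of $\Omega$.

Take $q=e_1$ and the constraints $x_1\ge\tau$, $|x_2|\le\frac1{10}$. At $\tau=0$, the solution set is $S=\{0\}\times[-\frac1{10},\frac1{10}]$. Since $q'=0$, the directional AVI is solvable at every point of $S$. For small $\tau>0$, the unique solution is $(\tau,\sigma(\tau))$. The quotient in (4) equals $(1+\sigma(\tau)^2)e_1$, which has no limit. □

If $\sigma$ is replaced by a constant $\sigma_0\in[-\frac1{10},\frac1{10}]$, the map becomes a polynomial and the derivative is $(1+\sigma_0^2)e_1$. Neither $S$ nor the Jacobians on $S$ depend on $\sigma_0$. First derivatives of $F$ on the solution set therefore cannot determine the limit (4), and a selection rule such as (17) is needed.

**Closing remarks.** All the results assume linear constraints and a nonempty compact solution set. For convex $C^4$ functions with fourth-order growth, Theorem 5 bounds the difference quotients, but we have proved convergence in every admissible direction only for quartic polynomials. It remains to determine what smoothness ensures convergence under fourth-order growth alone, and how the exponents change when the constraints are convex polynomials.

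## References

[1] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York (2000).

[2] C. Christof and G. Wachsmuth. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. arXiv:1711.02720 (2017).

[3] Y. Cui, D.F. Sun, and K.C. Toh. On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions. arXiv:1610.00875 (2016).

[4] F. Facchinei and J.S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York (2003).

[5] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13 (1963) 203–210.

[6] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

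[7] C.O. Kiselman. How smooth is the shadow of a smooth convex body? *Journal of the London Mathematical Society* 33 (1986) 101–109.

[8] O.L. Mangasarian. A simple characterization of solution sets of convex programs. *Operations Research Letters* 7 (1988) 21–26.

[9] J.S. Pang and D.F. Sun. First-order sensitivity of linearly constrained strongly monotone composite variational inequalities. Manuscript (December 2008).

[10] S.M. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research* 5 (1980) 43–62.

[11] S.M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study* 14 (1981) 206–214.

[12] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton (1970).

[13] V.D. Sedykh. An infinitely smooth compact convex hypersurface with a shadow whose boundary is not twice-differentiable. *Functional Analysis and Its Applications* 23 (1989) 246–248.

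[14] L. Slot, D. Steurer, and M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025).

[15] W.H. Yang. Error bounds for convex polynomials. *SIAM Journal on Optimization* 19 (2009) 1633–1647.

[16] N.D. Yen. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Mathematics of Operations Research* 20 (1995) 695–708.

[17] Z. Zhou and A.M.C. So. A unified approach to error bounds for structured convex optimization problems. *Mathematical Programming* 165 (2017) 689–728.
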